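# The price of memoryless policies in stochastic shortest path problems with monotone subadditive associative criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stochastic shortest path problems on $K$ nodes in which every policy reaches the target. Nonnegative costs are accumulated by an associative operator which has unit $0$, is monotone, and satisfies $x\circ y\le x+y$. Optimal policies generally depend on the cost accumulated so far. For every such operator we determine, up to absolute constant factors, the worst-case ratio between the expected costs of the best memoryless policy and of an optimal policy. The ratio is given by an explicit formula in the powers $x\circ\cdots\circ x$. It is always $O(\log K)$, and it equals $(\log K)^{\alpha+o(1)}$ for an index $\alpha\in[0,1]$ of the operator. For the $\ell_p$-norm of the costs it is of order $(\log K)^{1-1/p}$. Randomization and a clock do not change the order. If monotonicity or subadditivity is dropped, the ratio can be infinite on three nodes.

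**Keywords:** shortest path problem; Markov decision process; associative criterion; invariant imbedding method; memoryless policy; optimal stopping

## 1. Introduction

In a stochastic shortest path problem with an associative criterion, a controller steers a random path through nodes $1,\dots,K$ to the target $K$. The aim is to minimize the expectation of $Y_1\circ\cdots\circ Y_\tau$, where $Y_n$ is the cost of the $n$th move and $\tau$ is the arrival time.

When $\circ$ is addition, one action for each node is enough to be optimal (Derman [5], Bertsekas and Tsitsiklis [3]). Bellman and Zadeh [2] introduced a minimum criterion for fuzzy decision-making. Iwamoto and Fujita [7] solved its stochastic version by invariant imbedding, that is, by adjoining the accumulated value to the state. Iwamoto, Tsurusaki and Fujita [8] showed that Markov policies on the original states need not be optimal. Maruyama [12] treated deterministic shortest paths for general associative operators. Ohtsubo [13] treated the stochastic problem, for which he gave an optimality equation and iteration methods on the enlarged state space. Bäuerle and Rieder [1] use the same enlargement for expected utilities.

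The enlarged state space is in general infinite, so one wants to know how much is gained by using it. Marthe, Garivier and Vernade [11] showed that, among continuous functionals of the total reward, dynamic programming on the original states is exact essentially only for linear and exponential utilities. Poiani, Bernasconi and Celli [14] exhibited a constant-factor gap between Markov and history-dependent policies for the best of several returns. In a deterministic setting, Chen, Hathcock, Hershkowitz and Ravi [4] merge prescribed paths into one tree with a logarithmic number of switches. We know of no published result which determines the worst-case loss for a general class of associative criteria.

In this paper we determine it for all monotone subadditive associative operators with unit $0$, assuming as in [13] that the target is always reached. Continuity and commutativity are not required. Let $x^{[M]}$ be the $M$-fold product of $x$, so that $Mx/x^{[M]}$ measures how much is saved when the cost $x$ is repeated $M$ times. Up to absolute constants, the main theorem says the following.

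> *Memoryless policies can be forced to lose a factor $r$ on $K$ nodes if and only if, for some $M\le\log_2K$, the saving $Mx/x^{[M]}$ is at least $r$ on $2^M$ different dyadic scales of $x$.*

The upper bound does not depend on the transition probabilities, the number of actions or the length of the path.

Two ideas are borrowed. The geometric distributions used in both bounds come from the ski rental problem of Karlin, Manasse, McGeoch and Owicki [9]; see [10] for a version with several levels. Here time is reversed: an online algorithm does not know the future, while a memoryless policy does not know the past. Also, Lemma 4.1 uses Hölder's classical comparison with the powers of a single element (cf. Fuchs [6]).

In Section 2 we formulate the problem. In Section 3 we give a method which removes memory from an auxiliary additive problem, one level at a time. In Section 4 we prove the main theorem and derive the index $\alpha$. In Section 5 we compute examples and show that the assumptions cannot be omitted.

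## 2. Notations and formulation

Let $B\subset[0,\infty)$ contain $0$ and some positive number, and let $\circ:B\times B\to B$. Except in Examples 5.5 and 5.6, we assume for all $x,y,z\in B$ that

(i) $(x\circ y)\circ z=x\circ(y\circ z)$;

(ii) $x\circ0=0\circ x=x$;

(iii) (monotonicity) $y\le z$ implies $x\circ y\le x\circ z$ and $y\circ x\le z\circ x$;

(iv) (subadditivity) $x\circ y\le x+y$.

By (ii) and (iii), deleting factors from a product does not increase it. In particular $x\circ y\ge\max(x,y)$, so the conditions on the operator in [13] hold. We have $x\le x^{[m]}\le mx$. Since $x^{[m']}\le\lceil m'/m\rceil x^{[m]}$, we also have
$$x^{[m']}/m'\le 2x^{[m]}/m\qquad(m'\ge m).\tag{2.1}$$

**Example 2.1.** The following operators satisfy (i)–(iv).

(1) (Power sum case) $x\circ y=(x^p+y^p)^{1/p}$ on $[0,\infty)$, $1\le p\le\infty$. The value $p=\infty$ gives the maximum.

(2) (Fuzzy sums) $\min(x+y,1)$, $x+y-xy$ and $(x+y)/(1+xy)$ on $[0,1]$, and the Hamacher sum $(x+y-2xy)/(1-xy)$ on $[0,1)$.

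(3) (Concave utility case) $x\circ y=u(u^{-1}(x)+u^{-1}(y))$, where $u$ is continuous, concave and strictly increasing on $[0,\infty)$ with $u(0)=0$. The criterion is then the expected utility of an additive cost.

A *problem* consists of nodes $S=\{1,\dots,K\}$ with $K\ge2$, a finite action space $A$, a finite cost space $\mathcal Y\subset B$, and probabilities
$$p^a(j,y|i)=P(X_{n+1}=j,\ Y_{n+1}=y\mid X_n=i,\ A_n=a).$$
We put $q^a(j|i)=\sum_yp^a(j,y|i)$. The process stops at the hitting time $\tau$ of $K$. Let $Z_0=0$, $Z_n=Y_1\circ\cdots\circ Y_n$ and $Z=Z_\tau$.

A policy $\pi$ may be randomized and may use the whole history. It is *Markov* if the distribution of $A_n$ depends only on $(n,X_n)$. It is *memoryless* if $A_n=\delta(X_n)$ for a map $\delta:S\setminus\{K\}\to A$. Note that the stationary policies of [13] depend on $(X_n,Z_n)$ and need not be memoryless.

We assume throughout that $\tau<\infty$ almost surely for every memoryless policy and initial node. We use two standard consequences of such an assumption [3, 5]. First, $\sup_\pi E_i^\pi[\tau]<\infty$. Second, for additive costs the optimal value is the unique solution of the optimality equation that vanishes at the target, and any rule attaining the minima in that equation is optimal.

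Let $F^*(i)=\inf_\pi E_i^\pi[Z]$, which is finite by (iv). The *price of memoryless policies* is
$$\rho_K=\sup\frac{\min_\delta E_i^\delta[Z]}{F^*(i)}.$$
The supremum is over all problems with $K$ nodes and all $i$ with $F^*(i)>0$. We define $\rho'_K$ in the same way, with an infimum over Markov policies in the numerator. Then $1\le\rho'_K\le\rho_K$. Both are nondecreasing in $K$, since unused nodes can be added.

We finally define the quantity which governs the price. For positive $x\in B$ let
$$\theta_M(x)=Mx/x^{[M]}\in[1,M].$$
A *doubling chain* is a sequence of positive elements of $B$ in which each is at least twice the preceding one. Put
$$\gamma_M=\sup\Big\{\min_t\theta_M(x_t):\ x_1,\dots,x_{2^M}\text{ is a doubling chain}\Big\},$$
with $\gamma_M=1$ if there is no such chain, and put
$$L=\lfloor\log_2K\rfloor,\qquad \Theta_K=\max_{1\le M\le L}\gamma_M.\tag{2.2}$$
Thus $1\le\Theta_K\le L$, and $\Theta_K$ depends only on $K$ and $(B,\circ)$.

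## 3. Level elimination method

In this section only the probabilities $q^a$ are used. Fix levels $0,1,\dots,k$, rents $r_l(i,a)\ge0$, and numbers $0=b_0\le b_1\le\dots\le b_k$. Fix also prices $w_1,\dots,w_k>0$ and integers $N_1,\dots,N_k\ge1$ such that
$$w_{l+1}\ge2w_l,\qquad N_lb_l\le w_l/2.\tag{3.1}$$

In the *rent-or-buy problem* the controller holds a level, which is initially $0$. Before any move it may raise the level, as often as it likes, from $l$ to $l+1$ at the price $w_{l+1}$. Using action $a$ at node $i$ and level $l$ costs $r_l(i,a)$. All payments are added. The optimal values satisfy $U_l(K)=0$ and, for $i\ne K$,
$$U_l(i)=\min\Big\{\min_a\Big[r_l(i,a)+\sum_jq^a(j|i)U_l(j)\Big],\ w_{l+1}+U_{l+1}(i)\Big\},\tag{3.2}$$
where the second term is absent for $l=k$.

We want to attach the levels to the nodes, so that the controller need not remember them. To *reset node $i$ at level $l$* means the following. If $l<k$ and the second term attains the minimum in (3.2), we declare $i$ *open* and erase any label it has. Otherwise we give $i$ the *label* $\ell(i)=l$ and an action $\delta(i)$ attaining the inner minimum, and $i$ is not open. The procedure is as follows.

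(i) At stage $0$, reset every node $i\ne K$ at level $0$. Put $V_0=U_0$ and $l=1$.

(ii) At stage $l$, solve the following stopping problem for each $s=0,1,\dots,N_l$. At a labelled node $i$ one may continue with the action $\delta(i)$, paying $r_{\ell(i)}(i,\delta(i))$. At any node $i\neq K$ one may stop, paying $w_l-sb_l+U_l(i)$. At an open node one must stop. At $K$ the process ends without payment. Let $g_s$ be the minimal expected payment, and let
$$D_s=\{i\ne K:\ g_s(i)=w_l-sb_l+U_l(i)\}.$$
Let $h_s(i)$ be the probability that the process started at $i$ enters $D_s$, possibly at time $0$, before it enters $K$.

(iii) Independently of the earlier stages, draw $\xi$ with $P(\xi=s)=2^{-s-1}$ for $0\le s<N_l$ and $P(\xi=N_l)=2^{-N_l}$.

(iv) Put $V_l=g_\xi$, $D^l=D_\xi$ and $h^l=h_\xi$. Reset every node of $D^l$ at level $l$, and leave the other nodes unchanged.

(v) If $l=k$, stop. Otherwise replace $l$ by $l+1$ and go to (ii).

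Each $D_s$ contains all currently open nodes. Hence no node is open after stage $k$, and the output is a memoryless policy $\delta$ with a labelling $\ell$. We write $\mathbf E$ for the average over the draws in step (iii).

**Lemma 3.1.** *We have $V_0\ge V_1\ge\dots\ge V_k\ge0$, and $g_0\le V_{l-1}$ at stage $l$. After stage $l$,*
$$V_l(i)\ge r_{\ell(i)}(i,\delta(i))+\sum_jq^{\delta(i)}(j|i)V_l(j)\quad\text{if $i$ is labelled},\tag{3.3}$$
$$V_l(i)\ge w_{l+1}+U_{l+1}(i)\quad\text{if $i$ is open}.\tag{3.4}$$

*Proof.* After stage $0$, both (3.3) and (3.4) hold with equality. Suppose that they hold after stage $l-1$. Then the rule which stops only at open nodes costs at most $V_{l-1}$ in the problem with $s=0$. Thus $V_l=g_\xi\le g_0\le V_{l-1}$.

Outside $D^l$ it is optimal to continue, so (3.3) holds there with equality. Put $w=w_l-\xi b_l>0$. Then $V_l\le w+U_l$ on all of $S$, with equality on $D^l$. If $i\in D^l$ receives a label, then
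$$V_l(i)=r_l(i,\delta(i))+\sum_jq^{\delta(i)}(j|i)\big(w+U_l(j)\big),$$
which gives (3.3). If $i\in D^l$ becomes open, then $V_l(i)\ge U_l(i)=w_{l+1}+U_{l+1}(i)$. □

The next lemma shows that the random discount in step (iii) almost exactly pays for an additional charge $b_l$ on entering $D^l$.

**Lemma 3.2.** *There are numbers $\kappa_l\in[0,1]$, each determined by the stages before $l$, such that $\sum_{l=1}^k\kappa_l\le2K$ and, for every $i$,*
$$\mathbf E\big[V_l(i)+b_lh^l(i)\,\big|\,\text{stages before }l\big]\le V_{l-1}(i)+2^{-N_l}\kappa_lU_0(i).$$

*Proof.* Write $N=N_l$. Stopping on $D_s$ is optimal in problem $s$ and admissible in problem $s+1$. Hence $g_{s+1}\le g_s-b_lh_s$ for $s<N$, that is,
$$g_s+b_lh_s\le2g_s-g_{s+1}.$$
The conditional average is therefore at most
$$\sum_{s=0}^{N-1}\big(2^{-s}g_s-2^{-s-1}g_{s+1}\big)+2^{-N}(g_N+b_lh_N)=g_0+2^{-N}b_lh_N.$$
Since $g_0\le V_{l-1}$, it remains to bound $b_lh_N$.

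For $j\in D_N$ we have $V_{l-1}(j)\ge g_N(j)\ge w_l/2$ by (3.1). Put
$$\kappa_l=\max_{j\in D_N}\frac{w_l}{2V_{l-1}(j)}\le1.$$
If $D_N$ is empty, we put $\kappa_l=0$ and note that $h_N=0$. Otherwise, by (3.3), $V_{l-1}(X_n)$ is a nonnegative supermartingale until $D_N\cup\{K\}$ is entered. Thus $V_{l-1}(i)\ge h_N(i)w_l/(2\kappa_l)$. Since $b_l\le w_l/2$ and $V_{l-1}\le U_0$, we obtain $b_lh_N(i)\le\kappa_lU_0(i)$.

Finally fix a node $j$. The ratio $w_l/(2V_{l-1}(j))\in(0,\infty]$ at least doubles from each stage to the next. Hence those of its values which are at most $1$ have sum at most $2$. Summing over $j$ gives $\sum_l\kappa_l\le2K$. □

**Theorem 3.1.** *Suppose that $2^{-N_l}\le\varepsilon+\varepsilon_l$ for $1\le l\le k$, where $\varepsilon,\varepsilon_l\ge0$. Let $(\delta,\ell)$ be the output of the procedure and let $\ell^*=\max_{n<\tau}\ell(X_n)$. Then, for every $i\ne K$,*
$$\mathbf E\,E_i^\delta\Big[b_{\ell^*}+\sum_{n<\tau}r_{\ell(X_n)}(X_n,A_n)\Big]\le\Big(1+2K\varepsilon+\sum_l\varepsilon_l\Big)U_0(i).$$

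*Proof.* Fix the draws. By (3.3) for $l=k$, the expected sum of the rents is at most $V_k(i)$.

We claim that $P_i^\delta(\ell^*=l)\le h^l(i)$ for $l\ge1$. The final label of a node is the last stage at which it was reset. Hence a node with final label $l$ lies in $D^l$. A node with a smaller final label lies outside $D^l$ and already had its final action when stage $l$ began. On the event $\{\ell^*=l\}$, the path moves through nodes of the second kind until it first meets a node of the first kind. Each such initial segment has the same probability in the process of stage $l$, and it ends at its first entrance to $D^l$. This proves the claim.

The left side of the assertion is thus at most $\mathbf E[V_k(i)+\sum_lb_lh^l(i)]$. Summing Lemma 3.2 over $l$ bounds this by
$$U_0(i)\Big(1+\mathbf E\sum_l2^{-N_l}\kappa_l\Big),$$
and $\sum_l2^{-N_l}\kappa_l\le2K\varepsilon+\sum_l\varepsilon_l$. □

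## 4. The price of memoryless policies

We first give two lemmas which compare an associative cost with a rent-or-buy cost. For $b\ge0$ and $y\in B$ put
$$m_b(y)=\min\{m\ge1:\ y^{[m]}>b\},\qquad c_b(y)=\sup\{y^{[m]}/m:\ m\ge1,\ y^{[m]}>b\}.$$
We use the conventions $\min\emptyset=\infty$, $1/\infty=0$ and $\sup\emptyset=0$. The function $c_b(y)$ is nonincreasing in $b$. It satisfies $b/m_b(y)\le c_b(y)\le y$, and $c_b(y)=y$ if $y>b$.

**Lemma 4.1.** *Let $b\ge0$ and $W=y_1\circ\cdots\circ y_n$.*

(i) *If $W\le b$, then $\sum_t1/m_b(y_t)\le2$.*

(ii) *In all cases, $W\le b+8\sum_tc_b(y_t)$.*

*Proof.* Suppose first that $y_t\le b$ for all $t$, which is automatic in (i). Write $m_t=m_b(y_t)\ge2$. Call $y_t$ *heavy* if $m_t<\infty$, and *light* otherwise. A product of light factors is at most a power of the largest of them. So all powers of such a product are at most $b$, and the product is smaller than every heavy factor. If there is no heavy factor, both statements follow.

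Otherwise let $z$ be the smallest heavy factor and let $M=m_b(z)$. For each heavy $y_t$ choose $j_t\ge1$ with
$$z^{[j_t]}\le y_t<z^{[j_t+1]}.$$
Taking $m_t$th powers gives $(j_t+1)m_t\ge M$. Taking $(m_t-1)$th powers gives $j_t(m_t-1)\le M-1$. Hence
$$\frac M{2m_t}\le j_t\le\frac{2(M-1)}{m_t}.$$
Let $J$ be the sum of the $j_t$. There are at most $J$ heavy factors and at most $J+1$ maximal blocks of light factors. Therefore $z^{[J]}\le W\le z^{[4J]}$.

If $W\le b$, then $J<M$, and $\sum_t1/m_t\le2J/M\le2$. This is (i). By subadditivity,
$$W\le\Big\lceil\frac{4J}{M-1}\Big\rceil z^{[M-1]}\le b+8b\sum_t\frac1{m_t}\le b+8\sum_tc_b(y_t).$$

For a general product, cut it at the factors exceeding $b$, apply the last bound to each remaining piece, and use subadditivity. Each factor $y>b$ adds itself and one further term $b$ to the bound, and $y+b\le2c_b(y)$. This proves (ii). □

Write $\Theta=\Theta_K$. For positive $x\in B$ let
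$$\mu(x)=\min\{m:\theta_m(x)>\Theta\}\in\{2,3,\dots,\infty\}.$$
Fix $T_1>0$. For $l\ge1$ put $T_l=2^{l-1}T_1$, $Q_l=2\Theta T_l$ and
$$b_l=\max\Big\{Q_l/L,\ \sup\{x\in B\setminus\{0\}:\ \mu(x)\le L,\ x\mu(x)\le Q_l\}\Big\}.\tag{4.1}$$
Then $b_l$ is nondecreasing in $l$, and $0<b_l\le Q_l$.

**Lemma 4.2.**

(i) *If $y_1\circ\cdots\circ y_n\le T_l$, then $\sum_tc_{b_l}(y_t)\le8\Theta T_l$.*

(ii) *There are $\varepsilon_l\ge0$ such that $\sum_{l\ge1}\varepsilon_l\le2$ and $2^{-4Q_l/b_l}\le2^{-4L}+\varepsilon_l$ for every $l$.*

*Proof.* (i) We omit the index $l$. We first show that
$$m_T(x)\le Q/x\quad\text{for } x\in B,\ b<x\le T.\tag{4.2}$$
Put $m=\lfloor\Theta T/x\rfloor+1$. Then $m\le Q/x<L$. If $\mu(x)\le m$, then (4.1) gives $x\le b$, a contradiction. So $\theta_m(x)\le\Theta$ and $x^{[m]}\ge mx/\Theta>T$. This proves (4.2).

Now let $y\le T$ and suppose that $x=y^{[m]}>b$ for some $m$. If $x\le T$, then $m_T(y)\le m\,m_T(x)\le mQ/x$, so $x/m\le Q/m_T(y)$. If $x>T$, put $m_0=m_T(y)\le m$. Then $y^{[m_0]}\le T+y\le2T$, and (2.1) gives $x/m\le4T/m_0$. We conclude that
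$$c_b(y)\le4\Theta T/m_T(y).$$
Lemma 4.1(i), applied with $T$ in place of $b$, completes the proof of (i).

(ii) Let $2\le M\le L$ and let $z$ be an integer power of $2$. Call $(M,z)$ *critical* if $\mu(x)=M$ for some $x\in B\cap(z,2z]$. For each $M$ there are fewer than $2^{M+1}$ critical pairs. Otherwise, taking every second interval would give a doubling chain of length $2^M$ on which $\theta_M>\Theta\ge\gamma_M$, which is impossible.

Let $\varepsilon_l$ be the sum of $4^{-Q_l/z}$ over the critical pairs with $Mz<Q_l$. Since $Q_l$ doubles with $l$, one pair contributes at most $\sum_{d\ge0}4^{-2^dM}\le2\cdot4^{-M}$ to $\sum_l\varepsilon_l$. Hence
$$\sum_l\varepsilon_l\le\sum_{M\ge2}2^{M+1}\cdot2\cdot4^{-M}=2.$$
If $b_l=Q_l/L$, the required inequality is clear. Otherwise $b_l$ is the supremum in (4.1), and the set in (4.1) meets only finitely many dyadic intervals. Let $(z,2z]$ be the highest of them, and let $x$ be an element of the set in this interval. Then $(\mu(x),z)$ is critical, $\mu(x)z<Q_l$ and $b_l\le2z$. Thus $2^{-4Q_l/b_l}\le4^{-Q_l/z}\le\varepsilon_l$. □

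For the lower bound, call a problem with a given initial node *layered* if each node other than the target can be visited at only one time $n$, the same for all policies. In a layered problem, the random actions of a Markov policy can be drawn in advance, one for each node. So no Markov policy is better than the best memoryless policy.

**Lemma 4.3.** *Let $N\ge2$, $r>0$ and $k=2^{N+1}$. Suppose that $x_0,\dots,x_k$ are positive elements of $B$ such that $x_{t-1}\ge Nx_t$ and $\theta_N(x_t)\ge r$ for $1\le t\le k$. Then there is a layered problem, with two actions and at most $3Nk+2$ nodes, in which the optimal value is positive and every memoryless policy costs at least $r/5$ times that value.*

*Proof.* Let $\Gamma_0$ consist of one move to the target with cost $x_0$. We build $\Gamma_t$ from $\Gamma_{t-1}$, maintaining that the best memoryless value of $\Gamma_t$ is at least $x_t/2$.

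Let $\sigma$ and $v$ be the best memoryless value and the optimal value of $\Gamma_{t-1}$. Write $x=x_t$ and $\omega=x/(2\sigma)$. Since $\sigma\ge Nx/2$, we have $\sigma\ge x$ and $N\omega\le1$. Add nodes $d_1,\dots,d_N$, and let $d_0$ be the target. The new problem leads first, at no cost, to $d_J$, where $J\in\{1,\dots,N\}$ is random with $P(J\ge j)=2^{1-j}$. At $d_j$ there are two actions:

- $a_1$ costs $x$ and leads to $d_{j-1}$;
- $a_2$ costs $0$, and leads to the initial node of $\Gamma_{t-1}$ with probability $\omega$ and to $d_{j-1}$ otherwise.

To keep the problem layered we insert cost-free nodes at which both actions agree. We start at $u_N$, and move from $u_j$ to $d_j$ with probability $P(J=j\mid J\le j)$ and to $u_{j-1}$ otherwise. The passage from $d_j$ to $\Gamma_{t-1}$ runs through nodes $z_j,z_{j-1},\dots,z_1$, where $z_1$ is the initial node of $\Gamma_{t-1}$. The nodes $u_j,d_j,z_j$ can then be visited only at the times $N-j$, $N-j+1$, $N-j+2$, respectively. Fewer than $3N$ nodes have been added.

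Put $\varphi(j)=1-(1-\omega)^j$. We claim that the best memoryless value of $\Gamma_t$ is
$$\sigma'=\sigma E[\varphi(J)].\tag{4.3}$$
This value is attained by using $a_2$ at every $d_j$ and a best memoryless policy in $\Gamma_{t-1}$. Policies which never use $a_1$ at the new nodes cannot do better. Consider a memoryless policy which does use it, and let $j$ be the smallest index with $\delta(d_j)=a_1$. If $J<j$, its conditional expected cost is at least $\sigma\varphi(J)$.

Suppose that $J\ge j$. Conditionally on reaching $d_j$, the expected cost is at least
$$H=\sigma\varphi(j-1)+x(1-\omega)^{j-1}.$$
Conditionally on passing to $\Gamma_{t-1}$ before reaching $d_j$, it is at least $\sigma\ge H$. On the other hand, $E[J-j+1\mid J\ge j]\le2$, and so
$$\sigma E[\varphi(J)\mid J\ge j]\le\sigma\varphi(j-1)+2\sigma\omega(1-\omega)^{j-1}=H.$$
This proves (4.3). In particular $\sigma'\ge\sigma\omega=x/2$, as required.

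A policy with memory can use $a_1$ throughout when $J=N$. When $J<N$ it can use $a_2$, followed by an optimal policy of $\Gamma_{t-1}$. Hence the optimal value $v'$ of $\Gamma_t$ satisfies
$$v'\le vE[\varphi(J)]-2^{1-N}\big(v\varphi(N)-x^{[N]}\big).$$
Since $N\omega\le1$, we have $\varphi(N)\ge N\omega/2$. Thus $x^{[N]}\le Nx/r\le4\sigma\varphi(N)/r$. Put $\beta=2^{1-N}\varphi(N)/E[\varphi(J)]$. Then $\beta\le1$, and $E[\varphi(J)]\le2\omega$ gives $\beta\ge N2^{-N-1}=N/k$. Dividing by (4.3), we get
$$\frac{v'}{\sigma'}-\frac4r\le(1-\beta)\Big(\frac v\sigma-\frac4r\Big).$$
The ratio $v/\sigma$ equals $1$ for $\Gamma_0$. For $\Gamma_k$ it is therefore at most
$$4/r+(1-N/k)^k\le4/r+e^{-N}\le5/r,$$
because $r\le N$. Finally, the optimal values are positive by induction, since at $d_J$ the action $a_1$ leads to a cost of at least $x$ and the action $a_2$ to an expected cost of at least $\omega v$. □

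We can now prove the main theorem. We have not tried to optimize its constants.

**Theorem 4.1.** *Let $(B,\circ)$ satisfy (i)–(iv) of Section 2. Then, for every $K\ge2$,*
$$\frac1{20}\,\Theta_K\le\rho'_K\le\rho_K\le4000\,\Theta_K.$$
*In particular $\rho_K=O(\log K)$, and $\rho_K$ is bounded in $K$ if and only if $\sup_M\gamma_M<\infty$. Moreover, for each problem there is one probability distribution on memoryless policies under which the mean of $E_i^\delta[Z]$ is at most $4000\,\Theta_KF^*(i)$ for all nodes $i$ simultaneously.*

*Proof.* We first prove the last assertion, which implies the upper bound. We may assume that $\mathcal Y$ has a positive element. Let $T_1$ be the smallest one and let $\bar y=\max\mathcal Y$. Define $T_l,Q_l,b_l$ as in (4.1), and put $T_0=b_0=0$. For a given $k$, apply Section 3 with
$$r_l(i,a)=\sum_{j,y}c_{b_l}(y)p^a(j,y|i),\qquad w_l=10Q_l=20\Theta T_l,\qquad N_l=\lceil4Q_l/b_l\rceil.$$
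Condition (3.1) holds, since $N_lb_l\le4Q_l+b_l\le5Q_l$.

Apply Lemma 4.1(ii) with $b=b_{\ell^*}$. As $c_b$ is nonincreasing in $b$, every path from a node $i\ne K$ satisfies
$$Z\le b_{\ell^*}+8\sum_{n<\tau}c_{b_{\ell(X_n)}}(Y_{n+1}).$$
By Lemma 4.2(ii), Theorem 3.1 applies with $\varepsilon=2^{-4L}$ and $\sum_l\varepsilon_l\le2$. Since $K<2^{L+1}$, we have $2K\varepsilon\le1$. Therefore
$$\mathbf E\,E_i^\delta[Z]\le32\,U_0(i).\tag{4.4}$$

Next we bound $U_0$. Let $\pi$ be any policy and let $\nu(z)=\min\{l\ge0:z\le T_l\}$. Since $Z=0$ or $Z\ge T_1$, we have
$$\sum_{l\le\nu(Z)}T_l\le4Z.$$
In the rent-or-buy problem, follow $\pi$ and make move $n+1$ at the level $l=\min(k,\nu(Z_n))$. We may charge this move $c_{b_l}(Y_{n+1})$, which has the same expectation as its rent. The payments along a path are bounded as follows.

- The purchases cost at most $\sum_{1\le l\le\nu(Z)}w_l\le80\Theta Z$.
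- For each $l\le k$, the moves with $\nu(Z_n)=\nu(Z_{n+1})=l$ are consecutive, and the product of their costs is at most $T_l$. They are free if $l=0$, and otherwise Lemma 4.2(i) bounds their charges by $8\Theta T_l$. The total is at most $32\Theta Z$.
- A move with $\nu(Z_n)<\nu(Z_{n+1})$ is charged at most $Y_{n+1}\le T_{\nu(Z_{n+1})}$. These indices are distinct, so the total is at most $4Z$.
- Other moves occur only if $Z>T_k$, and they are charged at most $\bar y\tau$ in total.

Thus
$$U_0(i)\le116\,\Theta E_i^\pi[Z]+\bar y\,E_i^\pi[\tau\mathbf 1_{\{Z>T_k\}}].\tag{4.5}$$
The last term tends to $0$ as $k\to\infty$, because $\tau$ is integrable. There are finitely many memoryless policies, so the distributions of $\delta$ converge along a subsequence of $k$. By (4.4) and (4.5), under the limit distribution the mean of $E_i^\delta[Z]$ is at most $3712\,\Theta E_i^\pi[Z]$ for all $i$ and $\pi$. Taking the infimum over $\pi$ proves the assertion.

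For the lower bound, fix $M\le L$. We show that $\rho'_K\ge\gamma_M/20$. This is trivial if $\gamma_M\le20$, so let $20<\gamma<\gamma_M$. Then $M>20$, and there is a doubling chain of length $2^M$ on which $\theta_M>\gamma$. Put $N=\lfloor M/3\rfloor\ge M/4$ and $k=2^{N+1}$. On this chain,
$$\theta_N(x)\ge Nx/x^{[M]}\ge\gamma/4.$$
Also $3Nk+2\le2^{3N}\le2^M\le K$. Taking every $N$th element of the chain, in decreasing order, gives $x_0,\dots,x_k$ with successive ratios at least $2^N\ge N$. Lemma 4.3 with $r=\gamma/4$ gives $\rho'_K\ge\gamma/20$. Now let $\gamma\uparrow\gamma_M$. □

**Remark.** The lower bound uses only acyclic problems with two actions. Hence the same order holds when the supremum is restricted to acyclic problems.

The growth exponent of the price depends only on very small and very large costs. Put
$$\eta_M=\lim_{R\to\infty}\sup\Big(\{1\}\cup\big\{\theta_M(x):x\in B\setminus\{0\},\ x\notin[1/R,R]\big\}\Big),\qquad \alpha=\inf_{M\ge2}\frac{\log\eta_M}{\log M}\in[0,1].$$

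**Theorem 4.2.** *Let $(B,\circ)$ satisfy (i)–(iv) of Section 2. Then $\rho_K=(\log K)^{\alpha+o(1)}$ as $K\to\infty$, and the same holds for $\rho'_K$.*

*Proof.* A set of positive numbers which lies in no interval $[1/R,R]$ contains doubling chains of every length. Hence $\gamma_N\ge\eta_N\ge N^\alpha$ for $N\ge2$, and so $\Theta_K\ge L^\alpha$.

Conversely, fix $M\ge2$ and $\eta>\eta_M$. Choose $R>1$ such that $\theta_M\le\eta$ outside $[1/R,R]$. Given $N\ge2$, let $d=\lceil\log_MN\rceil$. If $x>R$ or $0<x<1/(RN)$, then $x^{[M^j]}\in[x,M^jx]$ lies outside $[1/R,R]$ for all $j<d$. By (2.1) and associativity,
$$\theta_N(x)\le2\theta_{M^d}(x)=2\prod_{j=0}^{d-1}\theta_M\big(x^{[M^j]}\big)\le2\eta^d.$$
For large $N$, the interval $[1/(RN),R]$ contains no doubling chain of length $2^N$. Hence $\gamma_N\le2\eta N^{\log\eta/\log M}$ for all large $N$. It follows that
$$\limsup_{K\to\infty}\frac{\log\Theta_K}{\log L}\le\frac{\log\eta}{\log M}.$$
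Let $\eta\downarrow\eta_M$, take the infimum over $M$, and apply Theorem 4.1. □

## 5. Numerical examples

We first evaluate (2.2) for the operators of Example 2.1.

**Example 5.1.** In the power sum case, $\theta_M(x)=M^{1-1/p}$ for every $x>0$. Hence
$$\tfrac1{20}\lfloor\log_2K\rfloor^{1-1/p}\le\rho_K\le4000\lfloor\log_2K\rfloor^{1-1/p}.$$
The price is of order $\sqrt{\log K}$ for the Euclidean norm of the costs, and of order $\log K$ for their maximum.

Now restrict the maximum to $B=\{0\}\cup[1,R]$ with $R\ge2$. A doubling chain of length $2^M$ exists exactly when $2^M\le1+\log_2R$. Therefore
$$\Theta_K=\min\{L,\ \lfloor\log_2(1+\log_2R)\rfloor\}.$$

**Example 5.2.** For the Hamacher sum, $x^{[M]}=Mx/(1+(M-1)x)$. The other three fuzzy sums are at least as large as the Hamacher sum. So $\theta_M(x)\le1+Mx$ for $0<x<1$ in all four cases. The smallest element of a doubling chain of length $2^M$ in $[0,1]$ is at most $1/M$. Hence $\Theta_K\le2$, and the price is bounded.

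**Example 5.3.** In the concave utility case, $\theta_M(u(s))=Mu(s)/u(Ms)$. For $u(s)=\log(1+s)$ this tends to $M$ as $s\to\infty$, so $\Theta_K=L$.

For the concave function $u(s)=s/\log(e+s)$ we have
$$\theta_M(u(s))=\frac{\log(e+Ms)}{\log(e+s)},$$
which is unbounded in $M$ for each $s>0$. However, it is at most $2$ unless $1/M<s<M$. Since $u(M)/u(1/M)\le M^2<2^{2^M-1}$, this range contains no doubling chain of length $2^M$. Thus $\Theta_K\le2$. The price is bounded although $u$ is unbounded and $u(s)/s\to0$.

The next example shows that one cannot obtain the upper bound by solving the imbedded problem and then always acting as if the accumulated cost were $0$.

**Example 5.4.** Let $x\circ y=\max(x,y)$ and $K=2k$. The nodes other than the target are $u_1,\dots,u_k$ and $d_1,\dots,d_{k-1}$. From $u_l$ the process moves at cost $4^l$ to $d_l$, or to the target if $l=k$. At $d_l$, the action $a_1$ leads to the target at cost $4^l$. The action $a_2$ is free, and leads to $u_{l+1}$ with probability $\omega<1/4$ and to the target otherwise.

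Then $F^*(u_l)=4^l$. At $d_l$ with accumulated cost $0$, the only optimal action is $a_2$. Using $a_2$ everywhere costs at least $(1-\omega)\sum_{l=1}^k\omega^{l-1}4^l$ from $u_1$. As $\omega\uparrow1/4$, this bound tends to $(3K/8)F^*(u_1)$.

We finally show that neither (iv) nor (iii) can be omitted.

**Example 5.5.** Take the drastic maximum of [13] on $[0,1]$, for which $x\circ y=1$ whenever $x,y>0$. It satisfies (i)–(iii). Let $K=3$ and $0<\varepsilon<1$. Node $1$ leads to node $2$, at cost $\varepsilon^2$ with probability $\varepsilon$ and at cost $0$ otherwise. From node $2$ both actions lead to the target. The action $a_1$ costs $\varepsilon^2$. The action $a_2$ costs $1$ with probability $\varepsilon$ and $0$ otherwise.

Every Markov policy costs at least $\varepsilon$ from node $1$. Choosing $a_1$ exactly when $Z_1=0$ costs at most $2\varepsilon^2$. Hence $\rho'_3=\infty$.

**Example 5.6.** Consider words in the four letters $H,T,h,t$. Let $f(W)$ count the occurrences of $Ht$ and $Th$ in a word $W$. Let $\zeta$ be an injection of the nonempty words into $(0,1)$ which gives larger values to longer words. Identify the empty word with $0$ and each other word with the number $2+f(W)+\zeta(W)$. Let $\circ$ be concatenation.

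Since $f(W)+f(W')\le f(WW')\le f(W)+f(W')+1$, we have
$$\max(x,y)\le x\circ y\le x+y.$$
Thus (i), (ii), (iv) and all the conditions on the operator in [13] hold.

Let node $1$ lead to node $2$ at cost $H$ or $T$, with equal probabilities. At node $2$ the controller selects the cost $h$ or $t$. The process then moves to the target with probability $\varepsilon$ and to node $1$ otherwise. Answering $H$ by $h$ and $T$ by $t$ gives $Z<3$. A Markov policy makes a mismatch with probability $1/2$ in each round, so it costs at least $1/(2\varepsilon)$. Again $\rho'_3=\infty$.

## References

[1] N. Bäuerle, U. Rieder, More risk-sensitive Markov decision processes. Math. Oper. Res. 39 (2014) 105–120.

[2] R.E. Bellman, L.A. Zadeh, Decision-making in a fuzzy environment. Management Science 17 (1970) B141–B164.

[3] D.P. Bertsekas, J.N. Tsitsiklis, An analysis of stochastic shortest path problems. Math. Oper. Res. 16 (1991) 580–595.

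[4] D.Q. Chen, D. Hathcock, D.E. Hershkowitz, R. Ravi, The Steiner path aggregation problem. arXiv:2510.01392, 2025.

[5] C. Derman, Finite state Markovian decision processes. Academic Press, New York, 1970.

[6] L. Fuchs, Partially ordered algebraic systems. Pergamon Press, Oxford, 1963.

[7] S. Iwamoto, T. Fujita, Stochastic decision-making in a fuzzy environment. J. Oper. Res. Soc. Japan 38 (1995) 467–482.

[8] S. Iwamoto, K. Tsurusaki, T. Fujita, On Markov policies for minimax decision processes. J. Math. Anal. Appl. 253 (2001) 58–78.

[9] A.R. Karlin, M.S. Manasse, L.A. McGeoch, S. Owicki, Competitive randomized algorithms for nonuniform problems. Algorithmica 11 (1994) 542–571.

[10] Z. Lotker, B. Patt-Shamir, D. Rawitz, Rent, lease, or buy: randomized algorithms for multislope ski rental. SIAM J. Discrete Math. 26 (2012) 718–736.

[11] A. Marthe, A. Garivier, C. Vernade, Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

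[12] Y. Maruyama, Associative shortest and longest path problems. Bull. Inform. Cybernet. 31 (1999) 147–163.

[13] Y. Ohtsubo, Stochastic shortest path problems with associative accumulative criteria. Appl. Math. Comput. 198 (2008) 198–208.

[14] R. Poiani, M. Bernasconi, A. Celli, Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.
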